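# A STATIONARY AUXILIARY PRINCIPLE FOR MONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mastroeni's one-step algorithm is shown to converge without strong monotonicity when the Bregman distance is replaced by a fixed asymmetric auxiliary function. For solvable convex monotone equilibrium problems of Lipschitz type in a Hilbert space, an explicit function gives convergence in norm and a residual of order $k^{-1/2}$. A second function gives convergence in norm under a Hölder-type condition of any exponent. The parameter of the algorithm is constant. It must be small in terms of the condition on the bifunction and of the norms of the starting point and of a solution.

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $X$. We study the equilibrium problem

$$\text{find } y^*\in K \ \text{ s.t. } f(x,y^*)\ge 0,\quad \forall x\in K. \tag{EP}$$

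Throughout, $f:K\times K\to\mathbb R$ vanishes on the diagonal, is convex and l.s.c. in its first argument, and is monotone: $f(x,y)+f(y,x)\le0$. Monotone variational inequalities and convex minimization problems have this form.

Extending Cohen's auxiliary problem principle [5], Mastroeni [10] proposed the iteration

$$y_{k+1}=\operatorname*{argmin}_{x\in K}\,[\epsilon f(x,y_k)+H(x,y_k)], \tag{1}$$

where $H\ge0$, $H(y,y)=0$ and $H'_x(y,y)=0$. He proved convergence for small $\epsilon$ when $H$ is the Bregman distance of a strongly convex function, $f$ satisfies the Lipschitz-type condition

$$f(x,z)\le f(x,y)+f(y,z)+\alpha\|x-y\|^2+\beta\|y-z\|^2, \tag{2}$$

and $f$ is strongly monotone with modulus greater than $\beta$. With a Bregman distance, monotonicity alone is not enough. For a quarter-turn rotation field in the plane, the Bregman distance from the solution increases at every step.

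The known remedies alter the iteration. They solve a second subproblem [13, 12], keep information from earlier iterates [8], or use regularization parameters and step sizes which vanish on a prescribed schedule [1, 3]. For Lipschitz operators, the last approach was recently shown to give residuals of order $k^{-1/2}$ [15, 4].

We show that it is enough to change $H$. Put

$$\psi(x)=\tfrac12\sqrt{1+\|x\|^2},\qquad d(x,y)=\|x-y\|+\psi(x)-\psi(y),$$

and take

$$H(x,y)=\tfrac23\,d(x,y)^{3/2}. \tag{3}$$

If EP is solvable, (2) holds and $\epsilon$ is small, then (1) converges in norm to a solution, with residual $O(k^{-1/2})$. A second fixed function gives convergence in norm when the exponent 2 in (2) is replaced by any exponent greater than 1. Neither function depends on $f$ or $K$. To our knowledge, no fixed $H$ was known to make (1) converge on either class. Unlike [10], we work only in Hilbert spaces, and our bound on $\epsilon$ depends on the norms of $y_0$ and of a solution.

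The function (3) acts as a Tikhonov regularization whose weight is set by the length of the current step. State-dependent regularization weights appear in [14], for flows and resolvent iterations. Autonomous flows which approach the equilibria of monotone games on simplices go back to [2, 9], and quasi-distances were used in proximal minimization in [11]. The main difficulty here is that (2) permits errors much larger than the progress made in one step, so descent has to be found by averaging over many steps.

Section 2 introduces the auxiliary functions and reduces convergence to the vanishing of the steps. Sections 3 and 4 prove the two theorems. Section 5 contains applications, and examples which show the limits of the principle.

We use the following hypothesis, in which $\omega$ is a nonnegative nondecreasing function, $R\ge1$ and $L\ge0$.

**Assumption $A(\omega)$.** *EP has a solution of norm at most $R$, the point $y_0\in K$ has norm at most $R$, and for all $x,y,z\in K$ of norm at most $26R$,*

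$$f(x,z)\le f(x,y)+f(y,z)+L\,t\,\omega(t),\qquad t=\max\{\|x-y\|,\|y-z\|\}. \tag{4}$$

Condition (2) gives (4) with $\omega(t)=t$ and $L=\alpha+\beta$.

In Sections 2–4, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $R$, once $H$ and $\omega$ are fixed. The same holds for the thresholds implied by the word "small". We write $u\asymp v$ for $cv\le u\le Cv$.

Note that $\|\psi'\|\le\frac12$, so $\frac12\|x-y\|\le d(x,y)\le\frac32\|x-y\|$. On the ball of radius $26R$ we have $bI\le\psi''\le\frac12I$, with $b=b(R)>0$.

## 2 The auxiliary equilibrium problem

Let $\lambda,\mu$ be continuous nondecreasing functions on $[0,\infty)$ which vanish at $0$, with $\lambda$ unbounded and positive on $(0,\infty)$. Define

$$H(x,y)=\int_0^{d(x,y)}\lambda(s)\,ds+\int_0^{\|x-y\|}\mu(s)\,ds. \tag{5}$$

In $x$, this function is strictly convex, superlinear and continuously differentiable, and $H(y,y)=0$, $H'_x(y,y)=0$. Hence (1) defines a unique sequence.

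From now until the end of Section 4, except in the statements of the theorems, we write $f$ for $\epsilon f$ and put $\ell=\epsilon L$. Set

$$u_k=y_{k+1}-y_k,\qquad t_k=\|u_k\|,\qquad e_k=u_k/t_k,\qquad d_k=d(y_{k+1},y_k),$$

with $e_k=0$ if $t_k=0$, and

$$\lambda_k=\lambda(d_k),\qquad \mu_k=\mu(t_k),\qquad r_k=\lambda_k+\mu_k,$$

$$q_k=H'_x(y_{k+1},y_k)=r_ke_k+\lambda_k\psi'(y_{k+1}),\qquad \xi_k=-f(y_{k+1},y_k)-\langle q_k,u_k\rangle .$$

The optimality condition for (1) is

$$f(x,y_k)\ge f(y_{k+1},y_k)-\langle q_k,x-y_{k+1}\rangle=-\langle q_k,x-y_k\rangle-\xi_k,\quad\forall x\in K. \tag{7}$$

Taking $x=y_k$ shows that $\xi_k\ge0$. If $t_k=0$, then (7) says that $y_k$ solves EP. Conversely, every solution is a fixed point of (1). This is the equivalence between EP and its auxiliary problem observed in [10].

By (7) and monotonicity,

$$\langle q_i-q_k,\,y_i-y_k\rangle\le\xi_i+\xi_k. \tag{8}$$

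For the rest of this section suppose that $A(\omega)$ holds and that

$$\omega(t)=o(\lambda(t/2)),\qquad \mu(t)=O(\lambda(t/2))\qquad (t\to0). \tag{6}$$

If $x\in K$, $y_k$ and $y_{k+1}$ have norm at most $26R$, then (4) and (7) give

$$f(x,y_{k+1})\ge-\langle q_k,x-y_{k+1}\rangle-\ell t\omega(t),\qquad t=\max\{\|x-y_{k+1}\|,t_k\}. \tag{9}$$

**Lemma 2.1** *Let $\ell$ be small, let $y^*$ be a solution with $\|y^*\|\le R$, and put $D_k=\|y_k-y^*\|$. Then $D_k\le5R$ for all $k$, and whenever $t_k>0$,*

$$D_{k+1}^2\le D_k^2-\frac{2t_k\lambda_k}{r_k}\Big[\langle\psi'(y_{k+1}),y_{k+1}-y^*\rangle-\ell\,\frac{\omega(t_k)}{\lambda_k}(t_k+D_{k+1})\Big]. \tag{10}$$

**Proof.** By monotonicity, $f(y^*,x)\le0$ for all $x\in K$. Suppose that $D_k\le5R$ and $t_k>0$.

If $t_k>20R$, the segment $[y^*,y_{k+1}]$ contains a point $x$ with $\|x-y_k\|=20R$. By convexity, the objective of (1) is no larger at $x$ than at $y^*$. Hence

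$$\int_{15R/2}^{10R}\lambda\le H(x,y_k)-H(y^*,y_k)\le f(y^*,y_k)-f(x,y_k)\le 25R\,\ell\,\omega(25R),$$

which is false for small $\ell$. Thus $t_k\le20R$ and $\|y_{k+1}\|\le26R$.

Apply (9) at $x=y_{k+1}+\theta(y^*-y_{k+1})$, with $\theta=t_k/(t_k+D_{k+1})$. Since $f(x,y_{k+1})\le0$, we get

$$\langle q_k,y_{k+1}-y^*\rangle\le\ell\,\omega(t_k)(t_k+D_{k+1}).$$

Together with $D_{k+1}^2\le D_k^2+2t_k\langle e_k,y_{k+1}-y^*\rangle$, this gives (10).

If $D_{k+1}>5R$, the first term in the bracket is at least $\psi(y_{k+1})-\psi(y^*)\ge R$. The second is at most $C\ell$ by (6). For small $\ell$ we would have $D_{k+1}<D_k$, a contradiction. □

All iterates therefore have norm at most $6R$. Taking $x=y_{k+2}$ in (9) gives, with $t=\max\{t_k,t_{k+1}\}$,

$$\langle q_{k+1}-q_k,u_{k+1}\rangle+\xi_{k+1}\le\ell t\omega(t). \tag{11}$$

The convexity of $\psi$ gives $\langle q_k,u_k\rangle\ge\lambda_kd_k+\mu_kt_k$. Its strong convexity gives $\langle q_k,u_{k+1}\rangle\le\lambda_k(d_{k+1}-\frac b2t_{k+1}^2)+\mu_kt_{k+1}$. Consequently

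$$(\lambda_{k+1}-\lambda_k)d_{k+1}+(\mu_{k+1}-\mu_k)t_{k+1}+\tfrac b2\lambda_kt_{k+1}^2\le\ell t\omega(t). \tag{12}$$

**Proposition 2.1** *If $\ell$ is small and $t_k\to0$, then $\{y_k\}$ converges in norm to a solution of EP.*

**Proof.** We have $q_k\to0$ and, by (11), $\xi_k\to0$. By (7), monotonicity and weak lower semicontinuity, every weak cluster point of $\{y_k\}$ lies in the closed convex set

$$S=\{y\in K:\ \|y\|\le6R,\ f(y,x)\le0\ \ \forall x\in K\}.$$

This set contains every solution of norm at most $6R$. Conversely, let $y\in S$, $x\in K$ and $x_\theta=y+\theta(x-y)$. As $\theta\downarrow0$, (4) gives

$$0\le f(x_\theta,y)+f(y,x_\theta)+o(\theta)\le\theta f(x,y)+o(\theta).$$

So every point of $S$ is a solution.

If $\sum t_k<\infty$, the sequence is Cauchy and we are done. Otherwise all $t_k$ are positive. Let $y^*$ be the point of least norm in $S$. It minimizes $\psi$ on $S$, so $\liminf\langle\psi'(y^*),y_k-y^*\rangle\ge0$. With $a_k=2t_k\lambda_k/r_k$, (10) and (6) yield

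$$(1+ba_k)D_{k+1}^2\le D_k^2+a_k\,o(1),\qquad \sum a_k=\infty .$$

Hence $D_k\to0$. □

## 3 The auxiliary problem principle for problems of Lipschitz type

In this section $\omega(t)=t$, $\lambda(s)=\sqrt s$ and $\mu=0$. Then $H$ is the function (3), condition (6) holds, and $t_k\asymp\lambda_k^2$. We assume $A(\omega)$, with $\ell$ small.

If $\lambda_{k+1}\ge\lambda_k>0$, then (12) gives $\lambda_{k+1}-\lambda_k\le4\ell\lambda_{k+1}^2$. Since $\lambda_{k+1}\le C$, this implies $\lambda_{k+1}\le2\lambda_k$. Thus in every case, with $1/0=\infty$,

$$1/\lambda_{k+1}\ge1/\lambda_k-8\ell .$$

It follows that

$$\lambda_i\le2\lambda_k\qquad\text{for } k\le i\le k+2/\lambda_k. \tag{13}$$

The next lemma compares a piece of the orbit with its chord.

**Lemma 3.1** *Let $j\ge0$, $N\ge1$ and $t=\max_{j\le i\le j+N}t_i$. Then*

$$\frac1N\sum_{i=j+1}^{j+N}\big[\langle q_i-q_j,u_i\rangle+\xi_i\big]\le\ell t\,(6t+10\Sigma),\qquad \Sigma=\sum_{i=j+1}^{j+N}\|u_i-u_j\|.$$

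**Proof.** We may suppose $t>0$. For a chain $z=(z_0,\dots,z_N)$ put $S(z)=\sum_i f(z_{i+1},z_i)$. Suppose two chains $z,z'$ in the convex hull of the iterates have the same endpoints, have steps of length at most $t$, and satisfy $\|z_i-z'_i\|\le t$. Two applications of (4) give

$$f(z'_{i+1},z'_i)\le f(z'_{i+1},z_{i+1})+f(z_{i+1},z_i)+f(z_i,z'_i)+5\ell t^2.$$

Summing, and using $f(z'_i,z_i)+f(z_i,z'_i)\le0$, we get $S(z')\le S(z)+5N\ell t^2$.

Now take $z_i=y_{j+1+i}$, $\bar u=(z_N-z_0)/N$ and $x_i=z_0+i\bar u$. Since $\|x_i-z_i\|\le2\Sigma$, linear interpolation leads from $z$ to $x$ in at most $1+2\Sigma/t$ moves of the above kind. Hence

$$S(x)\le S(z)+5N\ell t(t+2\Sigma).$$

By monotonicity and convexity, $f(x_i,x_{i-1})\le-f(x_{i-1},x_i)\le f(x_{i+1},x_i)$. So (9) gives

$$S(x)\ge Nf(x_1,x_0)\ge-N\langle q_j,\bar u\rangle-N\ell t^2.$$

Finally, $S(z)=-\sum_{i=j+1}^{j+N}[\langle q_i,u_i\rangle+\xi_i]$. □

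We also need a dual function. For $p,y\in X$ and $a=\psi'(y)$, the equation $\|p-\Gamma a\|=\Gamma$ has the unique nonnegative solution

$$\Gamma(p,y)=\frac{\sqrt{\langle p,a\rangle^2+(1-\|a\|^2)\|p\|^2}-\langle p,a\rangle}{1-\|a\|^2}\asymp\|p\| .$$

Put $W=\Gamma^3/3$. This function is homogeneous of degree three in $p$, and its derivatives are bounded for $\|p\|=1$ and bounded $y$. So it is of class $C^2$, with bounded Lipschitz second derivatives on bounded sets.

For $p\ne0$ write $p=\Gamma(e+a)$, with $\|e\|=1$. Implicit differentiation gives

$$W_p=\frac{\Gamma^2e}{1+\langle e,a\rangle},\qquad W_y=-\Gamma\,\psi''(y)W_p.$$

In particular,

$$\langle W_y,W_p\rangle\le-c\|p\|^5\qquad\text{for }\|y\|\le6R. \tag{14}$$

We evaluate $W$ along moving averages of the orbit. The handling of the averaging error is modelled on the commutator estimate of Constantin, E and Titi [6].

**Lemma 3.2** *There are $\eta,\bar\gamma>0$, depending only on $R$, with the following property for small $\ell$. If $0<\lambda_k\le\bar\gamma$, then some $i$ with $k<i\le k+2/\lambda_k$ satisfies*

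$$\lambda_i^3\le\lambda_k^3(1-3\eta\lambda_k).$$

**Proof.** The constants below do not depend on $\eta$. We choose $\eta$ small, and then $\bar\gamma\le\eta^2$ and $\ell$ small in terms of $\eta$.

Renumber so that $k=0$. Put $\gamma=\lambda_0$ and $n=\lceil\gamma^{-1/2}\rceil$. All step indices below are at most $n(n+1)\le2/\gamma$. Define

$$p_i=q_i/\gamma,\qquad v_i=u_i/\gamma^2,\qquad \beta_i=\frac{\lambda_i^3-\gamma^3}{3\gamma^4}.$$

Suppose the conclusion fails. Then $\beta_i>-\eta$ for all $i$, and by (13), $\gamma/2\le\lambda_i\le2\gamma$. Since $d_i=t_i(1+\langle e_i,\psi'(y_{i+1})\rangle)+O(t_i^2)$, we have

$$W(p_i,y_{i+1})=\tfrac13+\gamma\beta_i,\qquad W_p(p_i,y_{i+1})=v_i+O(\gamma^2). \tag{15}$$

*Step 1: oscillation within a block.* Let $j<i\le j+3n$. The iterates involved lie within $O(\gamma^{3/2})$ of one another. Therefore

$$\langle q_i-q_j,u_i\rangle=(\lambda_i-\lambda_j)\lambda_i^2+\tfrac12\lambda_jt_i\|e_i-e_j\|^2+O(\gamma^{9/2}),$$

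$$\|p_i-p_j\|\le C\big(|\lambda_i-\lambda_j|/\gamma+\|e_i-e_j\|+\gamma^{3/2}\big).$$

Using the identity $3(\lambda_i-\lambda_j)\lambda_i^2=\lambda_i^3-\lambda_j^3+(\lambda_i-\lambda_j)^2(2\lambda_i+\lambda_j)$, we obtain

$$\gamma^{-4}\langle q_i-q_j,u_i\rangle\ge\beta_i-\beta_j+c\gamma^{-1}\|p_i-p_j\|^2-C\gamma^{1/2}.$$

By (15), $\|v_i-v_j\|\le C(\|p_i-p_j\|+\gamma^{3/2})$. So for $N\le3n$, the right-hand side in Lemma 3.1, divided by $\gamma^4$, is at most

$$C\ell\Big(1+\sum_i\|p_i-p_j\|\Big)\le C\ell\Big(1+\frac1{N\gamma}\sum_i\|p_i-p_j\|^2\Big).$$

For small $\ell$ and $\bar\gamma$ it follows that

$$\sum_{i=j+1}^{j+N}\big[\beta_i-\beta_j+c\gamma^{-1}\|p_i-p_j\|^2+\gamma^{-4}\xi_i\big]\le N\eta\qquad(N\le3n). \tag{16}$$

Let $I_0=\{0\}$ and $I_a=\{(a-1)n+1,\dots,an\}$ for $1\le a\le n+1$. Let $B_a$ be the mean of $\beta_i$ over $I_a$.

For given $a\ge1$, let $j$ minimize $\beta_i$ over $I_{a-1}$. Then $\beta_j\le B_{a-1}$, and the terms of (16) with $i\in I_{a-1}$ are nonnegative. Ending the sum at the end of $I_a$, or of $I_{a+1}$ when $a\le n$, gives respectively

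$$B_a+\frac{c}{n\gamma}\sum_{I_a}\|p_i-p_j\|^2\le B_{a-1}+2\eta, \tag{17}$$

$$\frac1n\sum_{I_a\cup I_{a+1}}\big[c\gamma^{-1}\|p_i-p_j\|^2+\gamma^{-4}\xi_i\big]\le2B_{a-1}+5\eta. \tag{18}$$

*Step 2: descent of the averages.* Let $\bar p_k,\bar y_k,\bar v_k$ be the means of $p_i,y_i,v_i$ over $k\le i<k+n$. Put

$$w_k=W(\bar p_k,\bar y_k),\qquad E_a=\big(w_{(a-1)n+1}-\tfrac13\big)/\gamma .$$

In (15), replace $y_{i+1}$ by $\bar y_k$, at a cost $O(\gamma^{3/2})$, and expand about $\bar p_k$. The linear terms have mean zero, and the variance of the $p_i$ is at most their mean square distance from $p_j$. By (17) and $\gamma^{1/2}\le\eta$, there is a constant $C_1$ such that

$$|E_a-B_a|\le C_1(B_{a-1}-B_a+3\eta). \tag{19}$$

Put $M=2+7C_1$. We claim that, for a constant $c_1>0$ and $1\le a\le n$,

$$B_{a-1}\le M\eta\quad\Longrightarrow\quad E_{a+1}\le E_a-c_1/n. \tag{20}$$

Assume $B_{a-1}\le M\eta$ and let $k\in I_a$. The same expansion applied to $W_p$, together with (18), gives

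$$\bar v_k=W_p(\bar p_k,\bar y_k)+O(\eta\gamma).$$

Also $\|\bar p_k\|\ge\|p_j\|-C\sqrt{\eta\gamma}\ge c$. The increments of the averages are

$$\Delta_k:=\bar p_{k+1}-\bar p_k=\frac{p_{k+n}-p_k}{n},\qquad \bar y_{k+1}-\bar y_k=\frac{y_{k+n}-y_k}{n}=\gamma^2\bar v_k .$$

Taylor's formula and (14) yield

$$w_{k+1}-w_k\le\langle\bar v_k,\Delta_k\rangle+C\eta\gamma\|\Delta_k\|+C\|\Delta_k\|^2-c\gamma^2 .$$

By (8), the first term is at most $(\xi_k+\xi_{k+n})/(n^2\gamma^3)$. By (18) and $n^2\gamma\ge1$, each of the first three terms has mean at most $C\eta\gamma^2$ over $k\in I_a$. For small $\eta$, summation gives $E_{a+1}-E_a\le-c_1n\gamma\le-c_1/n$. This proves (20).

*Step 3: conclusion.* We have $B_0=0$ and $-\eta<B_1\le2\eta$. Thus $E_1\le(2+4C_1)\eta$ by (19).

Suppose that $B_0,\dots,B_{a-1}\le M\eta$. Then $E_a\le E_1$ by (20). Either $B_a\le B_{a-1}$, or (19) gives $B_a\le E_a+3C_1\eta\le M\eta$. By induction, $B_a\le M\eta$ for all $a\le n+1$.

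Now (19) and (20) give

$$-\eta-C_1(M+4)\eta\le E_{n+1}\le M\eta-c_1,$$

which is false for small $\eta$. □

**Theorem 3.1** *For every $R\ge1$ there are $\ell_R,C_R>0$ with the following property. Suppose that $A(\omega)$ holds with $\omega(t)=t$, that $H$ is given by (3), and that $\epsilon>0$ satisfies $\epsilon L\le\ell_R$. Then the sequence (1) converges in norm to a solution of EP. Moreover, for $k\ge1$ and $x\in K$,*

$$\|y_{k+1}-y_k\|\le\frac{C_R}{k},\qquad f(x,y_k)\ge-\frac{C_R}{\epsilon}\Big(\frac{\|x-y_k\|}{\sqrt k}+\frac1{k^{3/2}}\Big).$$

**Proof.** Suppose first that $\lambda_k>\bar\gamma$. Either $\lambda_{k+1}\le\lambda_k/2$, or the term $\frac b2\lambda_kt_{k+1}^2$ in (12) is at least a positive constant. In both cases $\lambda_{k+1}\le\lambda_k-c$ for small $\ell$, and we put $k'=k+1$. If $0<\lambda_k\le\bar\gamma$, let $k'$ be the index given by Lemma 3.2.

Since $(1-3\eta\lambda_k)^{-2/3}\ge1+2\eta\lambda_k$ in the second situation, both choices satisfy

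$$\lambda_{k'}^{-2}\ge\lambda_k^{-2}+c(k'-k).$$

Iterating $k\mapsto k'$ from $0$, we get $\lambda_k^{-2}\ge c(k+1)$ along the selected indices. For an intermediate index $k<i<k'$, we have $\lambda_i\le2\lambda_k$ by (13), and $i-k\le2/\lambda_k\le C\lambda_k^{-2}$. If some step is zero, all later steps are zero. Thus $\lambda_i^2\le C/(i+1)$ for every $i$.

Hence $t_k\le C/k$ and $\|q_k\|\le Ck^{-1/2}$, and (11) gives $\xi_k\le Ck^{-3/2}$. The conclusions follow from (7) and Proposition 2.1. □

## 4 The auxiliary problem principle for problems of Hölder type

For weaker moduli we make $\lambda$ constant on a sequence of intervals. We then show that the step length cannot cross such an interval upwards. Put

$$m(t)=\log(3+1/t),\qquad \omega(t)=m(t)^{-6},\qquad \mu(t)=t+\frac1{\log m(t)}, \tag{21}$$

with $\omega(0)=\mu(0)=0$. Call the numbers $\tau=1000^j$, $j\in\mathbb Z$, *levels*. Let $\lambda$ be the continuous function which equals $\mu(\tau)$ on $[\tau/2,200\tau]$ for each level $\tau$ and is affine on the gaps. In this section $H$ is given by (5) with these $\lambda$ and $\mu$.

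We have $\mu(s/500)\le\lambda(s)\le\mu(2000s)$. On bounded intervals, $t\mu'(t)\asymp1/(m(t)\log^2m(t))$. Hence, for bounded $t$ and $s\asymp t$,

$$\mu(s)\asymp\mu(t),\qquad|\mu(s)-\mu(t)|\le C\frac{\mu(t)}{m(t)},\qquad \mu(3t)-\mu(t)\ge\frac{c}{m(t)^2}. \tag{22}$$

In particular (6) holds. We assume $A(\omega)$, with $\ell$ small. Then

$$t_{k+1}\le3t_k. \tag{23}$$

Indeed, otherwise $d_{k+1}\ge d_k$, and (12) gives $\mu(t_{k+1})-\mu(t_{k+1}/3)\le\ell\omega(t_{k+1})$, contrary to (22).

Given a level $\tau$, a *$\tau$-stretch* is a finite or infinite succession of steps, renumbered $0,1,\dots$, with $\tau/1000\le t_k\le81\tau$. Necessarily $\tau\le C$. Write $\kappa=\mu(\tau)$ and $m=m(\tau)$. On a $\tau$-stretch, (22) and (11) give

$$r_k\asymp\kappa,\qquad \delta:=\sup_k|\lambda_k-\kappa|\le C\kappa/m,\qquad \xi_k\le C\kappa\tau\quad(k\ge1).$$

Give step $k$ the duration $s_k=t_k/r_k\asymp\tau/\kappa$. Let $y(s)$ be the polygonal path which starts at $y(0)=y_1$ and traverses step $k$ with velocity $r_ke_k$.

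**Lemma 4.1** *On a $\tau$-stretch, fix $h>0$ and put $\Delta(s)=y(s+h)-y(s)$. There is a constant $C_2$, independent of $h$, such that*

$$\|\Delta(s)\|\le\max\{\|\Delta(0)\|,\ C_2(\delta/\kappa+\sqrt\tau)\}.$$

*If the stretch is infinite, then $\|\Delta(s)\|\le C_2(\delta/\kappa+\sqrt\tau)$ for all large $s$.*

**Proof.** During step $k$ we have $y(s)=y_k+O(\tau)$ and $\dot y(s)=q_k-\kappa\psi'(y(s))+O(\delta+\kappa\tau)$. Since $\Delta$ is bounded, (8) gives, almost everywhere,

$$\langle\dot\Delta,\Delta\rangle\le-b\kappa\|\Delta\|^2+C\delta\|\Delta\|+C\kappa\tau .$$

Above the stated threshold, the right-hand side is at most $-\frac b2\kappa\|\Delta\|^2$. Both assertions follow. □

**Lemma 4.2** *For small $\ell$, if $\tau$ is a level and $t_k\le3\tau$, then $t_i<27\tau$ for all $i>k$.*

**Proof.** Suppose not. Take the first later step of length at least $27\tau$, and the last step before it of length at most $3\tau$. Renumber them as $N$ and $0$.

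By (23), $\tau\le t_k\le81\tau$ for $0\le k\le N$, and $t_1\le9\tau$. So these steps form a $\tau$-stretch on which $\lambda_k=\kappa$ and $\delta=0$. By (22),

$$r_N-r_1\ge c\,m^{-2}. \tag{24}$$

A *run* is a set $I=\{k',\dots,k''-1\}\subseteq\{1,\dots,N\}$. Put

$$V(I)=\frac{\|y_{k''}-y_{k'}\|}{\sum_{k\in I}s_k},$$

so that $V(\{k\})=r_k$.

*Step 1: adjacent runs.* Suppose that $I$ has $n$ steps and is immediately followed by a run $J$ with between $n/2$ and $2n$ steps. We show that

$$V(J)\le V(I)+C\sqrt{\ell\,\omega(Cn\tau)}. \tag{25}$$

Let $P$ be the convex hull of the endpoints of these steps. Its diameter $\rho$ is at most $Cn\tau$. On $P$ define $\phi(x)=f(x,y_{k'})+\kappa\psi(x)$.

For $k\in I\cup J$ and $x\in P$, (4) and monotonicity give

$$f(x,y_{k'})-f(y_{k+1},y_{k'})\ge f(x,y_{k+1})-\ell\rho\omega(\rho).$$

By (9) and the convexity of $\psi$,

$$\phi(x)-\phi(y_{k+1})\ge-\langle r_ke_k,x-y_{k+1}\rangle-2\ell\rho\omega(\rho). \tag{26}$$

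Let $z_k$ be the exact proximal sequence for $\phi$ on $P$, with parameters $s_k$ and $z_{k'}=y_{k'}$. With $g_k=(z_{k+1}-z_k)/s_k$, it satisfies

$$\phi(x)-\phi(z_{k+1})\ge-\langle g_k,x-z_{k+1}\rangle,\quad\forall x\in P. \tag{27}$$

Adding (26) at $z_{k+1}$ to (27) at $y_{k+1}$ gives

$$\|y_{k+1}-z_{k+1}\|^2\le\|y_k-z_k\|^2+4s_k\ell\rho\omega(\rho).$$

So replacing $y$ by $z$ changes $V(I)$ and $V(J)$ by at most $C\sqrt{\ell\omega(\rho)}$.

For $z$ we use standard proximal estimates (cf. [7]). By (27), $\|g_k\|$ is nonincreasing and $\phi(z_k)-\phi(z_{k+1})\ge s_k\|g_k\|^2$. For $k\in I$, (27) at $z_{k''}$ then gives

$$\begin{aligned}\|z_k-z_{k''}\|^2-\|z_{k+1}-z_{k''}\|^2&\ge s_k^2\|g_k\|^2+2s_k\big(\phi(z_{k+1})-\phi(z_{k''})\big)\\&\ge\|g_{k''-1}\|^2\Big(s_k^2+2s_k\sum_{k<i<k''}s_i\Big).\end{aligned}$$

Summing over $I$ shows that, for the sequence $z$, we have $V(I)\ge\|g_{k''-1}\|\ge V(J)$. This proves (25).

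*Step 2: summation over scales.* Let $A$ be a large constant, and let $n$ be a power of two with $Am^2/\sqrt\tau\le n<2Am^2/\sqrt\tau$. Choose an integer constant $C_3\ge2$ such that any $C_3n$ steps of the stretch last longer than any $n$ steps.

There are at most $C(A)m$ powers of two not exceeding $C_3n$. For each of them the error in (25) is at most $C(A)\sqrt\ell\,m^{-3}$. Hence three times the sum of these errors is at most a number of the form

$$E=C(A)\sqrt\ell\,m^{-2}.$$

Any run of at least two steps can be partitioned into runs whose lengths are powers of two, each used at most three times, with adjacent lengths within a factor two and with singletons at both ends. To do so, take the longest pattern $1,2,\dots,2^p,2^p,\dots,2,1$ that fits, and insert the powers of two in the binary expansion of the remainder. Applying (25) along such a partition gives

$$r_i\le r_1+E\qquad\text{for }1\le i\le\min\{N,C_3n\}. \tag{28}$$

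If $N>C_3n$, split the last $2n-1$ steps into runs of lengths $n,n/2,\dots,1$. Let $I$ be the first of them and $h$ its duration. By (25), $r_N\le V(I)+E$. By (28), $\|y(h)-y(0)\|\le(r_1+E)h$. Lemma 4.1 therefore gives

$$V(I)\le r_1+E+C_2\sqrt\tau/h\le r_1+E+Cm^{-2}/A .$$

Whatever the value of $N$, we obtain $r_N-r_1\le2E+Cm^{-2}/A$. Choosing $A$ large and then $\ell$ small contradicts (24). □

**Theorem 4.1** *For every $R\ge1$ there is $\ell_R>0$ with the following property. Suppose that $A(\omega)$ holds with $\omega(t)=\log^{-6}(3+1/t)$, that $H$ is the function of this section, and that $\epsilon>0$ satisfies $\epsilon L\le\ell_R$. Then the sequence (1) converges in norm to a solution of EP.*

**Proof.** If $\inf t_k=0$, Lemma 4.2 gives $t_k\to0$, and Proposition 2.1 applies.

Otherwise choose a level with $3\tau/1000\le\inf t_k<3\tau$. By Lemma 4.2, a tail of the sequence is an infinite $\tau$-stretch. Apply Lemma 4.1 with $h=A/(\kappa m)$, where $A$ is a large constant. Since $\delta/\kappa+\sqrt\tau\le C/m$, there are $k\ge1$ and $n$ with

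$$n\tau\asymp A/m,\qquad \|y_{k+n}-y_k\|\le C/m,$$

where the constants do not depend on $A$. By (7),

$$f(y_{k+n},y_k)\ge-C\kappa/m. \tag{29}$$

On the other hand, bisect these $n$ steps repeatedly, using (4) at each division. This gives

$$f(y_{k+n},y_k)\le\sum_{i=k}^{k+n-1}f(y_{i+1},y_i)+C\ell n\tau\sum_{p\ge0}\omega(C2^{-p}n\tau).$$

Each term of the first sum is at most $-\langle q_i,u_i\rangle\le-c\kappa\tau$. The last series is at most $C(A)/\log m\le C(A)\kappa$. So, if $\ell$ is small in terms of $A$,

$$f(y_{k+n},y_k)\le-c\kappa A/m,$$

with $c$ independent of $A$. For large $A$ this contradicts (29). □

**Remark 4.1** For every $\nu>0$, the function $t^\nu$ is bounded on bounded intervals by a multiple of $\log^{-6}(3+1/t)$. The same $H$ therefore serves for (2) with any exponent $1+\nu$ in place of 2. Only the bound on $\epsilon$ depends on $\nu$.

## 5 Applications to variational inequalities and limits of the principle

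Consider the generalized variational inequality

$$\text{find } y^*\in K\ \text{ s.t. } \langle F(y^*),x-y^*\rangle+\phi(x)-\phi(y^*)\ge0,\quad\forall x\in K, \tag{GVI}$$

where $F:K\to X$ is monotone and $\phi:K\to\mathbb R$ is convex and l.s.c. It is EP with $f(x,y)=\langle F(y),x-y\rangle+\phi(x)-\phi(y)$.

**Corollary 5.1** *Suppose that GVI has a solution, and fix $y_0\in K$. The sequence (1) converges in norm to a solution in each of the following cases:*

*(i) $F$ is Lipschitz on bounded sets, $H$ is given by (3), and $\epsilon$ is small enough;*

*(ii) $F$ is Hölder continuous on bounded sets, $H$ is the function of Section 4, and $\epsilon$ is small enough;*

*(iii) $F=0$, $H$ is either function, and $\epsilon>0$ is arbitrary.*

**Proof.** We have $f(x,z)-f(x,y)-f(y,z)=\langle F(z)-F(y),x-y\rangle$. Apply Theorems 3.1 and 4.1, with $L=0$ in case (iii). □

Case (iii) contrasts with the quadratic proximal method, which need not converge in norm [7].

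We next show that the exponent $3/2$ and the rate of Theorem 3.1 are optimal in a class of regular auxiliary functions which contains (3). The restriction to the scheme (1) matters: for Lipschitz monotone operators, anchored extragradient methods reach residuals of order $1/k$ [16].

**Proposition 5.1** *Let $K=\mathbb R^2$ and $f(x,y)=\langle Jy,x-y\rangle$, where $J$ is the rotation through $\pi/2$. Let $H\ge0$ and $p>1$. Suppose that, for $\|y\|\le1$ and $0<\|v\|\le1$, the function $h(v,y)=H(y+v,y)$ is of class $C^2$ and satisfies*

$$M^{-1}\|v\|^p\le h\le M\|v\|^p,\qquad\|h_y\|\le M\|v\|^p,\qquad\|h_{vv}\|\le M\|v\|^{p-2}.$$

*If a sequence generated by (1) from $y_0\ne0$ converges to the solution $0$, then $p\le3/2$ and $\liminf\sqrt k\,\|y_k\|>0$.*

**Proof.** Here constants may depend on $M$, $p$, $\epsilon$ and the sequence. Let $-G_k$ be the minimum value in (1). If $y_k\neq0$, then $G_k>0$ because $p>1$. The objective is nonnegative at $x=0$ and at $x=y_k$. Hence $y_k\ne0$ and $t_k>0$ for all $k$.

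For large $k$ we have $0<G_k\le\epsilon\|y_k\|t_k-t_k^p/M$. Testing the objective in the direction $-Jy_k$ gives the matching lower bound on $G_k$. Thus

$$G_k\asymp\|y_k\|^{p/(p-1)},\qquad t_k\le CG_k^{1/p}.$$

Test the next subproblem with the displacement $u_k-\sqrt{t_k}\,Ju_k$. Since $h_v(u_k,y_k)=-\epsilon Jy_k$, Taylor's formula gives

$$G_{k+1}\ge G_k+\epsilon t_k^{5/2}-Ct_k^{p+1}.$$

If $p>3/2$, then $G_k$ eventually increases, contrary to $G_k\to0$. So $p\le3/2$.

The same inequality gives $G_{k+1}\ge G_k(1-CG_k^{1/p})$. Hence $G_k^{-1/p}\le Ck$, and $\|y_k\|\ge ck^{1-p}\ge ck^{-1/2}$. □

Finally, the modulus in (4) cannot be replaced by a constant.

**Proposition 5.2** *On $K=\mathbb R$, the bifunction $f(x,y)=|x+y|-2|y|$ is Lipschitz, monotone and convex in $x$. It satisfies (4) with $\omega\equiv1$ and $L=4$, and $0$ solves EP. Let $H$ be convex and differentiable in $x$, with $H'_x(x,y)\to0$ as $(x,y)\to(0,0)$. Then, for every $\epsilon>0$, the sequence (1) fails to converge from every sufficiently small $y_0\ne0$.*

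**Proof.** The properties of $f$ follow from the triangle inequality, which also gives $|f(x,y)|\le|x-y|$. For small $|y|$ we have $|H'_x(-y,y)|<\epsilon$, so the unique minimizer in (1) is $-y$. Thus $y_k=(-1)^ky_0$. □

## 6 Concluding remarks

In a Hilbert space, the strong monotonicity required in [10] can be removed by the choice of the auxiliary function alone. With an asymmetric $H$ and a small constant parameter, the iteration (1) converges in norm on solvable convex monotone problems of Lipschitz or Hölder type.

Several questions remain. We do not know whether the bound on $\epsilon$ can be made independent of $R$, or whether the results extend to Banach spaces or to pseudomonotone bifunctions. The moduli lying between those of Theorem 4.1 and Proposition 5.2 are also undecided.

## References

[1] Bakushinskii A.B. and Polyak B.T. (1974) On the Solution of Variational Inequalities, *Soviet Mathematics Doklady*, **Vol. 15**, *pp. 1705-1710*;

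[2] Brown G.W. and von Neumann J. (1950) Solutions of Games by Differential Equations, in *Contributions to the Theory of Games I*, Princeton University Press, *pp. 73-79*;

[3] Bruck R.E. (1974) A Strongly Convergent Iterative Solution of $0\in U(x)$ for a Maximal Monotone Operator $U$ in Hilbert Space, *Journal of Mathematical Analysis and Applications*, **Vol. 48**, *pp. 114-126*;

[4] Cai Y. and Zheng W. (2026) Last-Iterate Convergence of Anchored Gradient Descent, arXiv:2604.12235;

[5] Cohen G. (1988) Auxiliary Problem Principle Extended to Variational Inequalities, *Journal of Optimization Theory and Applications*, **Vol. 59**, *pp. 325-333*;

[6] Constantin P., E W. and Titi E.S. (1994) Onsager's Conjecture on the Energy Conservation for Solutions of Euler's Equation, *Communications in Mathematical Physics*, **Vol. 165**, *pp. 207-209*;

[7] Güler O. (1991) On the Convergence of the Proximal Point Algorithm for Convex Minimization, *SIAM Journal on Control and Optimization*, **Vol. 29**, *pp. 403-419*;

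[8] Hieu D.V., Strodiot J.J. and Muu L.D. (2019) Modified Golden Ratio Algorithms for Solving Equilibrium Problems, arXiv:1907.04013;

[9] Hofbauer J. and Sandholm W.H. (2009) Stable Games and Their Dynamics, *Journal of Economic Theory*, **Vol. 144**, *pp. 1665-1693*;

[10] Mastroeni G. (2003) On Auxiliary Principle for Equilibrium Problems, in *Equilibrium Problems and Variational Models*, P. Daniele, F. Giannessi and A. Maugeri (eds), Kluwer, *pp. 289-298*;

[11] Moreno F.G., Oliveira P.R. and Soubeyran A. (2012) A Proximal Algorithm with Quasi Distance. Application to Habit's Formation, *Optimization*, **Vol. 61**, *pp. 1383-1403*;

[12] Muu L.D. and Le X.T. (2021) On Fixed Point Approach to Equilibrium Problem, arXiv:2104.13283;

[13] Quoc T.D., Muu L.D. and Nguyen V.H. (2008) Extragradient Algorithms Extended to Equilibrium Problems, *Optimization*, **Vol. 57**, *pp. 749-776*;

[14] Suh J.J., Park J. and Ryu E.K. (2023) Continuous-time Analysis of Anchor Acceleration, arXiv:2304.00771;

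[15] Surina A. et al. (2026) An Improved Last-Iterate Convergence Rate for Anchored Gradient Descent Ascent, arXiv:2604.03782;

[16] Yoon T. and Ryu E.K. (2021) Accelerated Algorithms for Smooth Convex-Concave Minimax Problems with $O(1/k^2)$ Rate on Squared Gradient Norm, *International Conference on Machine Learning*, *pp. 12098-12109*.
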